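# When Is the Mean Spectrum the Spectrum of a Graph? A Threshold for the Spectral Barycentre

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral barycentre of a sample of graphs is a graph whose normalized Laplacian spectrum is closest to the mean spectrum of the sample. We ask when the whole mean spectrum, bulk included, can be attained. The sample consists of arbitrary loopless weighted graphs on $n$ vertices, with $M$ community eigenvalues and a bulk of radius $\varepsilon$. We prove that there is a threshold at $\varepsilon\asymp n^{-1/3}$. Below it, a graph of the same kind reproduces the community eigenvalues exactly and the bulk with vanishing relative error. The error is zero once $\varepsilon\lesssim n^{-3/8}/\log n$. Above the threshold, the mean of two spectra can be far from the spectrum of every such graph, and the barycentre acquires an outlier that neither graph has. The main step is a new inverse eigenvalue theorem: every real list with nonnegative sum, whose first entry exceeds the others in modulus by a factor $Cn^{3/8}\log n$, is the spectrum of a symmetric nonnegative matrix. Soules bases can require a factor of order $n$.

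## 1. Introduction, problem statement, and related work

### 1.1 The barycentre graph and the mean spectrum

Let $\mathcal S$ be the set of weighted graphs on $n$ vertices, identified with symmetric nonnegative matrices $A$ with positive row sums. Let $D$ be the degree matrix and $\widehat A=D^{-1/2}AD^{-1/2}$. We write $\boldsymbol\mu(G)$ for the vector of eigenvalues $1=\mu_1\ge\dots\ge\mu_n\ge-1$ of $\widehat A$. The normalized Laplacian has eigenvalues $1-\mu_i$. Norms of vectors are Euclidean unless marked otherwise.

Meyer [16] defines the barycentre of $G^{(1)},\dots,G^{(T)}$ as a minimizer over $\mathcal S$ of

$$\sum_{t=1}^T\|\boldsymbol\mu(G)-\boldsymbol\mu(G^{(t)})\|^2=T\|\boldsymbol\mu(G)-\bar{\boldsymbol\mu}\|^2+\text{const},\qquad \bar{\boldsymbol\mu}=\frac1T\sum_{t=1}^T\boldsymbol\mu(G^{(t)}).$$

He observes that $\bar{\boldsymbol\mu}$ may not be the spectrum of any graph. His estimator keeps the first $M$ entries of $\bar{\boldsymbol\mu}$, replaces the others by zero, and takes its eigenvectors from a Soules basis. We study when the other entries can be kept too.

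### 1.2 Graphs with community structure

Fix $M\ge1$ and $\gamma\in(0,1/3]$. For $n>M$, let $\mathcal G_n(\varepsilon)$ be the set of loopless graphs in $\mathcal S$ with

$$\mu_2\le1-\gamma,\qquad \mu_M\ge0,\qquad |\mu_i|\le\varepsilon\quad(i>M). \tag{1}$$

The eigenvalues with $i>M$ form the *bulk*. Its norm is at most $\varepsilon\sqrt n$, which is our unit of error. For a simple graph with degrees of order $d=o(n)$, the smallest possible $\varepsilon$ has order $d^{-1/2}$. We assume no random model and no correspondence between the vertices of different graphs.

### 1.3 Formulation of the problem

*For which $\varepsilon$ is the mean spectrum of every sample from $\mathcal G_n(\varepsilon)$ attained, exactly or up to $o(\varepsilon\sqrt n)$, by a graph in $\mathcal G_n(\varepsilon)$?*

This is an inverse eigenvalue problem. For a real list $\mathbf x$, put $\rho(\mathbf x)=-\sum_i x_i$. We call $\mathbf x$ *admissible* if some irreducible symmetric nonnegative matrix with zero diagonal has Perron root $\rho(\mathbf x)$ and remaining eigenvalues $\mathbf x$. The empty list is admissible, with the $1\times1$ zero matrix.

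If such a matrix $B$ has Perron root 1 and positive Perron vector $w$, then it is the normalized adjacency matrix of the graph with weights $w_iB_{ij}w_j$.

An *averaging* of $\mathbf x$ is a list obtained by replacing the entries of some disjoint sublists by their means.

### 1.4 State of the art

Ferguson and Meyer note that convexity of the set of spectra would make the Fréchet mean attain the mean spectrum [8]. They approximate the leading mean eigenvalues by block models [9].

The symmetric nonnegative inverse eigenvalue problem has been studied mainly in small orders [14, 19] and through sufficient conditions. Ellard and Šmigoc [6] showed that the classical conditions, including those of Suleimanova, Kellogg, Fiedler and Soto, are all covered by the method of Soules [7, 18]. For $\mathbf x\in[-1,1]^{n-1}$, that method can require a Perron root of order $n$ (Lemma 3). Šmigoc [17] recently proved that the other eigenvalues can be moved freely if the Perron root is increased by the $\ell^1$ norm of the displacement. For a displacement of the whole bulk, this cost also has order $n$.

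Johnson and Paparella [15] use Hadamard eigenvectors. Assigning the eigenvalues to these vectors at random lowers the cost to $O(\sqrt{n\log n})$, which we regard as folklore. This is still too large for every simple graph with degrees $o(n)$.

The exponent $1/3$ is familiar from Alon's triangle-free pseudorandom graphs [1] and from Balla's work on spherical codes just beyond Rankin's bound [2]. The constructions there have very special spectra. We know of no earlier result that realizes an arbitrary list with a Perron root below $\sqrt n$.

### 1.5 Overview of the results

In the first two theorems, $c,C>0$ depend only on $M$ and $\gamma$, and $\eta=n\varepsilon^3$.

**Theorem 1.** *Suppose $\eta\le c$. For every sample from $\mathcal G_n(\varepsilon)$ there is $G\in\mathcal G_n(\varepsilon)$ with $\mu_i(G)=\bar\mu_i$ for $i\le M$ and*

$$\|\boldsymbol\mu(G)-\bar{\boldsymbol\mu}\|\le C\eta\log^3(1/\eta)\,\varepsilon\sqrt n .$$

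*Its first $M$ eigenvectors are the Soules vectors of a partition into $M$ blocks. If $\varepsilon\le cn^{-3/8}/\log n$, one can take $\boldsymbol\mu(G)=\bar{\boldsymbol\mu}$, so that $G$ is an exact barycentre.*

When $\varepsilon=O(d^{-1/2})$, the relative error vanishes for $d\gg n^{2/3}$, and it is zero for $d\gg n^{3/4}\log^2n$.

**Theorem 2.** *Suppose that $10M$ divides $n$, $\eta\ge C$ and $\varepsilon\le c$. There are two graphs in $\mathcal G_n(\varepsilon)$ whose mean spectrum $\bar{\boldsymbol\mu}$ is not the spectrum of any graph. Moreover:*

*(a) every $G\in\mathcal G_n(\varepsilon)$ has $\|\boldsymbol\mu(G)-\bar{\boldsymbol\mu}\|\ge c\,\varepsilon\sqrt n$;*

*(b) every $G\in\mathcal S$ for which $\|\boldsymbol\mu(G)-\bar{\boldsymbol\mu}\|$ is at most twice its infimum over $\mathcal S$, and in particular every barycentre, has*

$$\mu_{M+1}(G)\ge c\,\varepsilon^{1/3}\log^{-8/3}(1/\varepsilon).$$

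Both theorems use the following result.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $\mathbf x\in[-1,1]^{n-1}$:*

*(a) if $\rho(\mathbf x)\ge Cn^{3/8}\log(2n)$, then $\mathbf x$ is admissible;*

*(b) if $\rho(\mathbf x)\ge(n/\eta)^{1/3}$ with $0<\eta\le1/C$, then $\mathbf x$ has an admissible averaging $\mathbf y$ with $\|\mathbf x-\mathbf y\|\le C\eta\log^3(1/\eta)\sqrt n$.*

Lists $(\rho,\mathbf x)$ with positive sum follow, with a larger $C$. If $\rho\le n$, subtract the mean of the list, which lies in $[0,2]$, divide by 3, and apply (a). If $\rho>n$, any orthonormal eigenbasis with constant first vector gives a nonnegative matrix.

These results locate the threshold for approximate attainment up to a constant factor. For exact attainment they leave a gap between $n^{-3/8}/\log n$ and $n^{-1/3}$.

## 2. A tour of the key ideas

**Idea 1. A small signed model.** We sort the list and cut it into $m$ runs of about $q^3$ entries. The means of the runs, slightly shifted, are the eigenvalues of an $m\times m$ matrix $H$ with zero diagonal, which we call the skeleton. The entries of $H$ have both signs.

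**Idea 2. Removing the signs.** We replace each coordinate of $H$ by a space of dimension $q^3$. Quadratic forms over $\mathbb F_q$ give bases of these spaces whose transition matrices are almost of one sign. We can choose that sign separately for each nonzero entry of $H$. The remaining negative entries are small enough to be covered by the Perron eigenvector.

**Idea 3. Spreading the cost.** We pack the $m$ spaces into about $\sqrt m$ sets of vertices, so that the entries of $H$ are spread over all pairs of sets. A Perron root of order $q\sqrt m\log m$ then suffices. Restoring the fluctuations inside the runs costs about $q^{3/2}$. Since $n=mq^3$, bounded $m$ gives the exponent $1/3$, and $m\asymp q$ gives $3/8$.

The skeleton is built with plane rotations, as in Chan and Li [4]. The use of the type of a quadratic form to control a sign goes back to Denniston's arcs [5], and is related to the linked designs of Cameron and Seidel [3]. The packing is inspired by the construction of strongly regular graphs from designs by Goethals and Seidel [11].

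### 2.1 Organization of the paper

Section 3 collects basic tools. Section 4 gives the main construction, and Section 5 deduces the three theorems. Section 6 discusses what remains open. The proofs of four technical lemmata are in Section 7.

## 3. Admissible lists and Soules bases: basic properties

**Lemma 1** (Fiedler [10]). *If $\mathbf x',\mathbf x''$ are admissible and $x_0<\min\{\rho(\mathbf x'),\rho(\mathbf x'')\}$, then $(x_0,\mathbf x',\mathbf x'')$ is admissible. In particular, appending a negative entry preserves admissibility.*

*Proof.* Let $B',B''$ realize the lists, with Perron roots $\rho',\rho''$ and positive unit Perron vectors $w',w''$. Put $\sigma=\sqrt{(\rho'-x_0)(\rho''-x_0)}$ and

$$B=\begin{pmatrix}B'&\sigma w'w''^T\\ \sigma w''w'^T&B''\end{pmatrix}.$$

On the span of $w'$ and $w''$, its eigenvalues are $\rho'+\rho''-x_0$, with a positive eigenvector, and $x_0$. The other eigenvalues are unchanged. ∎

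A *Soules basis* starts from a positive unit vector $\psi_1$ and splits the vertex set repeatedly. Each split of a block contributes a unit vector that is supported on the block, proportional to $\psi_1$ on each of its two pieces, and orthogonal to $\psi_1$. The eigenvector of $x_0$ in Lemma 1 has this form. The matrix $E_j=\sum_{k\le j}\psi_k\psi_k^T$ is block diagonal, and its $j$ blocks are projections of rank one [7].

**Lemma 2.** *Let $e\in\mathbb R^s$ have sum zero and entries in an interval of length $\delta$. Given at most $K$ vectors $f\in\{\pm1\}^s$, one can permute $e$ so that $|\langle e,f\rangle|\le2\delta\sqrt{s\log(2K)}$ for all of them.*

*Proof.* We may assume $\delta>0$. Under a random permutation, $\langle e,f\rangle/2$ is the sum of a sample drawn without replacement. By Hoeffding's inequality [12], its modulus exceeds $u$ with probability at most $2\exp(-2u^2/(s\delta^2))$. Take $u=\delta\sqrt{s\log(2K)}$ and a union bound. ∎

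We also use the Schur–Horn theorem [13]. A real symmetric matrix with given eigenvalues and given diagonal exists if the two lists have equal sums and, for every $j$, the $j$ smallest diagonal entries have sum at least that of the $j$ smallest eigenvalues.

The next lemma shows that Soules bases alone cannot prove Theorem 3.

**Lemma 3.** *Let $t,\rho$ be positive integers. Consider the list consisting of $\rho$, then $3t$ copies of $2/3$, then $2t+\rho$ copies of $-1$. If a Soules basis with these eigenvalues, in this order, gives a nonnegative matrix, then $\rho\ge t$.*

*Proof.* The matrix is $(\rho-\frac23)E_1+\frac53E_{3t+1}-\mathrm{Id}$. Its trace on a block $S$ of $E_{3t+1}$ is nonnegative, so

$$\rho\,\|\psi_1|_S\|^2\ge\max\{0,|S|-\tfrac53\}\ge(|S|-1)/3 .$$

Summing over the blocks gives $\rho\ge(2t+\rho)/3$. ∎

## 4. A solution when $n=mq^3$

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge2^{12}$ be a power of 2, let $q\ge2^{20}m$ be a power of 4, and let $n=mq^3$. Suppose that $\mathbf x\in[-1,1]^{n-1}$ has*

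$$\rho(\mathbf x)\ge C_0\,q\sqrt m\log m .$$

*Then $\mathbf x$ has an admissible averaging within distance $2q^{3/2}$. If also $\rho(\mathbf x)\ge C_0q^{3/2}\log q$, then $\mathbf x$ is admissible.*

### 4.1 The skeleton

In the next lemma, zero is allowed to have either sign.

**Lemma 4.** *Let $\nu_1,\dots,\nu_m\in[-3,3]$ be nonzero, with sum zero. There are a set $V$ of $m$ cells, partitioned into spine cells $s_1,\dots,s_p$ and possibly empty sets $\Lambda_1,\dots,\Lambda_p$, and an orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^V$ with the following properties. Put*

$$H=\sum_k\nu_ku_ku_k^T,\qquad V_\ell=\Lambda_\ell\cup\{s_j:|j-\ell|\le2\}.$$

1. *Each $u_k$ is supported in some $V_\ell$.*
2. *$H$ has zero diagonal, and $\sum_{v,v'}|H_{vv'}|\le30m$.*
3. *For each $\ell$, the entries $H_{vv'}$ with $v,v'\in\Lambda_\ell$ have a common sign. For each $\ell$ and each spine cell $s$, so do the entries $H_{vs}$ with $v\in\Lambda_\ell$.*
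4. *If $b\ge\sqrt m$ is an integer and $\sum_k|\nu_k|>12b$, one can require $|\Lambda_\ell|\le2b$ for all $\ell$.*

We will distribute the cells among *parts*. The *load* of two parts $I,J$ is

$$\Omega_{IJ}=\sum_{v\in I,\,v'\in J}|H_{vv'}| .$$

**Lemma 5.** *Let $m\ge2^{12}$ and $b\in[\sqrt m,2\sqrt m)$ be powers of 2, and suppose that all $|\Lambda_\ell|\le2b$. The cells can be distributed among $32b$ parts of equal size so that each part contains at most one cell of each $V_\ell$, and all loads are at most $36\log m$.*

### 4.2 Bases that remove the signs

Let $\chi(u)=(-1)^{\operatorname{Tr}u}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Each cell $v$ will receive a label $(t_v,a_v)\in\mathbb F_q^2$. When $t_v\ne t_{v'}$, put

$$\sigma_{vv'}=\chi\Big(\frac{a_v+a_{v'}}{t_v+t_{v'}}\Big).$$

**Lemma 6.** *Let $F$ be a subfield of $\mathbb F_q$ with $|F|\ge32\max_\ell|\Lambda_\ell|+161$. There are labels in $F\times\mathbb F_q$ such that any two distinct cells in a common $V_\ell$ have $t_v\ne t_{v'}$ and $\sigma_{vv'}H_{vv'}\ge0$.*

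Suppose that every part has $r$ cells. Let $\Gamma$ be an additive subgroup of $\mathbb F_q$ of order $r$ such that

$$\chi(\kappa t)=1\qquad(\kappa\in\Gamma,\ t\in F). \tag{2}$$

Give each part its own copy of $\mathbb F_q^3\times\Gamma$ as a set of vertices. Each part then has $L=rq^3$ vertices, and there are $n=mq^3$ vertices in all.

The subgroup $\Gamma^\perp=\{X:\chi(\kappa X)=1\text{ for all }\kappa\in\Gamma\}$ has index $r$. In each part, assign to the cells representatives $\theta_v$ of its $r$ cosets, one of which is 0.

For $\xi=(X,Y,Z)\in\mathbb F_q^3$, let $Z^*=Z$ if $Z\ne0$, and $Z^*=1$ otherwise. Define $f_{v,\xi}\in\mathbb R^n$ to vanish outside the part of $v$, and on that part let

$$f_{v,\xi}(\alpha,\beta,\zeta,\kappa)=L^{-1/2}\chi\Big(Z^*\big(\alpha(X+\theta_v)+\beta Y\big)+Z\zeta+\kappa X+t_v^2XY+t_vY+a_vX\Big).$$

If $\theta_v=0$, then $f_{v,0}$ is the normalized indicator of the part. Finally, put

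$$K_{vv'}=\sum_{\xi\ne0}f_{v,\xi}f_{v',\xi}^T .$$

**Lemma 7.** *The vectors $f_{v,\xi}$ form an orthonormal basis of $\mathbb R^n$. If $t_v\ne t_{v'}$, then for all vertices $i,j$,*

$$-3q\le\sigma_{vv'}LK_{vv'}(i,j)\le3q^2 .$$

*Also $|LK_{vv}(i,j)|\le3q^2$ whenever $i\ne j$.*

The difference between the bounds $-3q$ and $3q^2$ is what allows a Perron root below $\sqrt n$.

### 4.3 Proof of Proposition 1

Write $N=q^3$ and $\rho=\rho(\mathbf x)$. We take $C_0$ sufficiently large throughout.

**Step 1: the runs.** Set aside any $m-1$ entries of $\mathbf x$, which we call *spare*. Sort the others and cut them into $m$ consecutive runs of length $N-1$. Let run $k$ have mean $\bar x_k$ and diameter $\delta_k$. Then $\sum_k\delta_k\le2$.

For the first assertion, replace each run by its mean. This moves $\mathbf x$ by at most $2\sqrt N$ and makes every $\delta_k$ zero. For the second assertion, leave the runs unchanged. In both cases the numbers

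$$\phi_k=20\,\delta_k\sqrt{N\log(2n^2)}$$

satisfy $\sum_k\phi_k\le\min\{\rho/8,\ 120\,q^{3/2}\sqrt{\log q}\}$. We show that the resulting list is admissible.

**Step 2: the eigenvalues of the skeleton.** Put

$$\rho_0=-(N-1)\sum_k\bar x_k\ge\rho-m\ge\rho/2,\qquad \nu_k^0=\bar x_k+\frac{\rho_0}{m(N-1)}\in[-2,2].$$

Let $b$ be the power of 2 in $[\sqrt m,2\sqrt m)$. Call the list *light* if $\sum_k|\nu^0_k|\le14b$, and *heavy* otherwise. With numbers $o_k\in(0,1)$ to be chosen, set

$$d'_k=\phi_k+o_k+\begin{cases}30(q|\nu_k^0|+1)&\text{in the light case,}\\0&\text{in the heavy case.}\end{cases}$$

Their sum $d'$ is at most $\sum_k\phi_k+420qb+31m$. Hence $d'\le\rho/4$. Since $q\ge2^{20}m\ge2^{32}$, we also have $d'\le(N-1)/q$. Define

$$d_k=d'_k+\frac{\rho_0-d'}m,\qquad \nu_k=\bar x_k+\frac{d_k}{N-1}.$$

Then $\sum_kd_k=\rho_0$, $\sum_k\nu_k=0$ and $|\nu_k-\nu_k^0|\le1/q$. A generic choice of the $o_k$ makes every $\nu_k$ nonzero. We have

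$$d_k\ge\phi_k,\qquad d_k\ge\frac{\rho}{4m},\qquad\text{and, in the light case, }\ d_k\ge30q|\nu_k|. \tag{3}$$

In the heavy case, $\sum_k|\nu_k|>12b$.

**Step 3: the parts and labels.** Apply Lemma 4 to the $\nu_k$.

- In the light case, give each cell its own part, and take $r=1$, $\Gamma=\{0\}$ and $F=\mathbb F_q$.
- In the heavy case, use Lemma 4(4) and Lemma 5, so that $r=m/(32b)$. Take $F=\mathbb F_{\sqrt q}$ and a subgroup $\Gamma\subset F$ of order $r$. The trace of $\mathbb F_q$ vanishes on $F$, so (2) holds.

In both cases Lemma 6 applies, and we obtain the basis $f_{v,\xi}$.

Each part $I$ contains at most one cell in the support of $u_k$. Let $u_{kI}$ be the modulus of $u_k$ at that cell, or zero if there is none. Put $D_I=\sum_kd_ku_{kI}^2$. Since $\sum_ku_{kI}^2=r$, (3) and the Cauchy–Schwarz inequality give

$$\sum_ID_I=\rho_0,\qquad D_I\ge\frac{r\rho}{4m}\ge100r,\qquad \sum_kd_ku_{kI}u_{kJ}\le\sqrt{D_ID_J}. \tag{4}$$

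We also have

$$3q\,\Omega_{IJ}\le\tfrac1{10}\sqrt{D_ID_J}. \tag{5}$$

In the light case this follows from $\Omega_{IJ}\le\sum_k|\nu_k|u_{kI}u_{kJ}$, (3) and (4). In the heavy case it follows from $\Omega_{IJ}\le36\log m$ and $D_I\ge\rho/(128b)\ge C_0q(\log m)/256$.

**Step 4: the eigenvectors of the runs.** For $\xi\neq0$, let

$$g_{k,\xi}=\sum_vu_k(v)f_{v,\xi}.$$

These vectors and the $f_{v,0}$ form an orthonormal basis. On part $I$, every entry of $g_{k,\xi}$ has modulus $u_{kI}/\sqrt L$.

Index the entries of run $k$ as $\bar x_k+e_{k,\xi}$, $\xi\ne0$. By Lemma 2 and (3), we can choose the indexing so that, for all vertices $i$ in a part $I$ and $j$ in a part $J$,

$$L\Big|\sum_{\xi\ne0}e_{k,\xi}\,g_{k,\xi}(i)g_{k,\xi}(j)\Big|\le\tfrac1{10}d_ku_{kI}u_{kJ}. \tag{6}$$

Define

$$B=\sum_k\sum_{\xi\ne0}\Big(\nu_k-\frac{d_k}{N-1}+e_{k,\xi}\Big)g_{k,\xi}g_{k,\xi}^T=B_1-B_2+B_3,$$

where the three matrices correspond to the three terms in the bracket. The eigenvalues of $B$ on the $g_{k,\xi}$ are the entries of the runs. Since $H$ has zero diagonal and $\sum_\xi e_{k,\xi}=0$,

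$$LB(i,i)=-D_I. \tag{7}$$

Now let $i\ne j$. We have $B_1=\sum_{v,v'}H_{vv'}K_{vv'}$, so Lemmas 6 and 7 give $LB_1(i,j)\ge-3q\,\Omega_{IJ}$. Distinct cells in the support of $u_k$ have distinct values of $t_v$, so Lemma 7 also gives

$$L|B_2(i,j)|\le\frac{3q^2}{N-1}\sum_kd_ku_{kI}u_{kJ}.$$

The matrix $B_3$ is bounded by (6). Using (4) and (5), we conclude that

$$LB(i,j)\ge-\tfrac3{10}\sqrt{D_ID_J}\qquad(i\ne j). \tag{8}$$

**Step 5: the Perron root and the spare entries.** Assign a spare entry $z_v$ to each cell with $\theta_v\neq0$, and let $z_I$ be their sum over part $I$. Then $|z_I|\le r$, and $m/r-1$ spare entries remain.

By Schur–Horn there is a symmetric matrix $Q$, indexed by the parts, whose eigenvalues are $\rho$ and the remaining spare entries, and whose diagonal is $D_I-z_I$. Indeed, the sums agree, because $\rho_0$ equals $\rho$ plus the sum of all spare entries. The inequalities hold because every diagonal entry exceeds 1, while every eigenvalue other than $\rho$ is at most 1.

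Write $Q=\rho ww^T+E$, where $w$ is a unit vector and $E$ has operator norm at most 1. After conjugating by a diagonal sign matrix, we may assume $w\ge0$. By (4), $\rho w_I^2\ge D_I-r-1\ge0.98D_I$, so

$$Q_{IJ}\ge0.97\sqrt{D_ID_J}. \tag{9}$$

Let $\mathbf 1_I$ be the indicator of the vertices of part $I$, and consider

$$B+\sum_{\theta_v\ne0}z_vf_{v,0}f_{v,0}^T+\frac1L\sum_{I,J}Q_{IJ}\mathbf 1_I\mathbf 1_J^T .$$

This matrix has the required eigenvalues. Its diagonal vanishes by (7). The middle term has entries of modulus at most $r/L$. By (4), (8) and (9), every off-diagonal entry is therefore at least $0.66\sqrt{D_ID_J}/L>0$. ∎

## 5. The reconstruction of the barycentre

### 5.1 Lists of arbitrary length: proof of Theorem 3

We first treat lists of length $s-1$, where $s$ is a power of 2. For each part of the theorem we find a number $R(s)\ge3$ such that $\rho(\mathbf x)\ge R(s)$ implies the conclusion. Proposition 1 allows the pair $m$, $q=(s/m)^{1/3}$ whenever $s/m$ is a power of 64 and $2^{12}\le m\le2^{-15}s^{1/4}$.

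*Part (a).* Take $R(s)=C_1s^{3/8}\log(2s)$ with $C_1$ large. For $s<2^{132}$ the hypothesis is then impossible, since $\rho(\mathbf x)<s$. For larger $s$, take the largest allowed $m$. Then $q\le2^7s^{1/4}$, and both hypotheses of the proposition hold.

*Part (b).* Take $R(s)=(s/\eta)^{1/3}$, and put $m^*=c_2\eta^{-2}\log^{-6}(1/\eta)$. Here $c_2$ is a small constant, and $\eta$ is small in terms of $c_2$.

If $m^*\le2^{-15}s^{1/4}$, choose an allowed $m\in[m^*/64,m^*]$. Then

$$q\sqrt m\log m=s^{1/3}m^{1/6}\log m\le2c_2^{1/6}R(s).$$

The proposition gives an error $2\sqrt{s/m}=O(\eta\log^3(1/\eta)\sqrt s)$.

If $m^*>2^{-15}s^{1/4}$, then $\log(1/\eta)\ge\frac18\log(2s)$, and

$$R(s)^6=s^2\eta^{-2}\ge2^{-33}c_2^{-1}s^{9/4}\log^6(2s).$$

In this case part (a) applies and the error is zero.

*General $n$.* Write $n=s_1+\dots+s_h$ with increasing powers of 2. We prove by induction on $h$ that the condition

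$$\rho(\mathbf x)\ge\sum_j\big(R(s_j)+3\big) \tag{10}$$

suffices. The only averaging will take place in disjoint sublists, with at most one of length $s_j-1$ for each $j$. The squared errors therefore add up to the required bound.

The case $h=1$ has been done. Let $h\ge2$ and $s=s_1$.

Suppose first that the $s$ smallest entries have sum greater than $-R(s)-1$. The other entries then have negative sum, so these $s$ entries are all negative. Remove them, use induction, and append them again by Lemma 1.

Otherwise $s\ge2$. Remove the smallest entry $x_0<0$. The next $s-1$ entries have sum at most $-R(s)$. Slide this window up the sorted list for as long as its sum remains at most $-R(s)$. The power-of-two case applies to the final window. There are two possibilities.

- The window has reached the top. Then every entry outside it is negative, and Lemma 1 finishes the proof.
- The window has stopped earlier. Then its sum exceeds $-R(s)-2$. After removing the window and $x_0$, the remaining list satisfies (10) for $n-s$. Use induction, and join the two lists through $x_0$ by Lemma 1.

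The right side of (10) is at most $10R(n)$. This proves (a). It proves (b) after replacing $\eta$ by $1000\eta$. ∎

### 5.2 Below the threshold: proof of Theorem 1

The vector $\bar{\boldsymbol\mu}$ is decreasing, has sum zero, and satisfies (1). Define target Perron roots

$$\rho_k^0=\bar\mu_{k+1}+\frac{1-\bar\mu_{k+1}}M\quad(k<M),\qquad \rho_M^0=1-\sum_{j=2}^M\frac{1-\bar\mu_j}M .$$

They lie in $[1/M,1]$, and their sum is $\Sigma=\sum_{k\le M}\bar\mu_k$.

The partial sums of the bulk go from 0 to $-\Sigma$ in steps of size at most $\varepsilon$. Cut the bulk when they first reach each level $-(\rho_1^0+\dots+\rho_k^0)$, $k<M$. This gives sublists $\mathbf x_1,\dots,\mathbf x_M$ whose values $\rho_k=\rho(\mathbf x_k)$ are within $\varepsilon$ of the targets. Since $\varepsilon\le\eta^{1/3}$ is small,

$$|\rho_k-\rho_k^0|\le4M\varepsilon\le\frac{\gamma}{2M^2}. \tag{11}$$

Apply Theorem 3 to each $\mathbf x_k/\varepsilon$, for which $\rho\ge1/(2M\varepsilon)$. Part (b), with parameter $8M^3\eta$, gives admissible averagings $\mathbf y_k$ of the $\mathbf x_k$ with the stated total error. If $\varepsilon\le cn^{-3/8}/\log n$, part (a) gives $\mathbf y_k=\mathbf x_k$.

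Start with $\mathbf y_M$. For $k=M-1,\dots,1$, join $\mathbf y_k$ to the current list through $\bar\mu_{k+1}$, using Lemma 1. We check its hypothesis. First, $\rho_k^0\ge\bar\mu_{k+1}+\gamma/M$. Second, by (11), the Perron root of the current list is within $\gamma/(2M)$ of

$$1-\sum_{j=2}^{k+1}\frac{1-\bar\mu_j}M\ \ge\ \bar\mu_{k+1}+\frac\gamma M .$$

Both Perron roots therefore exceed $\bar\mu_{k+1}$.

The final Perron root is 1, so we obtain the normalized adjacency matrix of a loopless graph $G$. Averaging does not enlarge the range of the bulk. Hence the first $M$ eigenvalues are $\bar\mu_1,\dots,\bar\mu_M$, and $G\in\mathcal G_n(\varepsilon)$. Sorting the bulk can only decrease its distance to the bulk of $\bar{\boldsymbol\mu}$.

At each join, the new Perron vector restricts to multiples of the two old ones. The eigenvector of $\bar\mu_{k+1}$ is thus the Soules vector that separates block $k$ from blocks $k+1,\dots,M$. ∎

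**Remark (prescribed blocks).** Let $n_1+\dots+n_M=n$, with all $n_k\ge2$, and put $\pi_k=(n_k-1)/(n-M)$. The blocks can be given these sizes whenever the mean bulk $\mathbf x$ has $\|\mathbf x\|_1\ge3M/\min_k\pi_k$.

To see this, let $\bar x$ be the mean entry of $\mathbf x$, let $\sigma_i=\operatorname{sign}(x_i-\bar x)$, and let $\bar\sigma$ be the mean of the $\sigma_i$. Assign entry $i$ to block $k$ with the nonnegative weight

$$\pi_k+\frac{\pi_k\Sigma-\rho_k^0}{\sum_j|x_j-\bar x|}\,(\sigma_i-\bar\sigma).$$

Block $k$ receives total weight $n_k-1$ and weighted sum $-\rho_k^0$. A vertex of the polytope of assignments satisfying these $2M$ constraints splits at most $2M$ entries. Rounding those entries, while keeping the sizes, gives (11). The rest of the proof is unchanged.

### 5.3 Above the threshold: proof of Theorem 2

**The two graphs.** Split the vertices into $M$ equal blocks. Let $W$ be the average of the normalized adjacency matrices of the complete graph and of the disjoint union of the complete graphs on the blocks. Let $P_1$ be the normalized adjacency matrix of a partition of the blocks into 5-cycles. Let $P_2$ be that of a perfect matching inside the blocks. Put

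$$A_j=(1-\varepsilon/2)W+(\varepsilon/2)P_j\qquad(j=1,2).$$

These matrices are doubly stochastic with zero diagonal, so $\widehat A_j=A_j$.

On block-constant vectors, $A_j$ has the eigenvalue 1 and $M-1$ eigenvalues in $[1/3,2/3]$. On the orthogonal complement, $W=-\omega\,\mathrm{Id}$ with $0<\omega\le2M/n\le\varepsilon/2$. The bulk of $A_j$ is obtained from the spectrum of $P_j$ by deleting $M$ ones, multiplying by $\varepsilon/2$, and subtracting $(1-\varepsilon/2)\omega$. Both graphs lie in $\mathcal G_n(\varepsilon)$.

The mean of the sorted spectra of $P_1$ and $P_2$ takes the values

$$1,\qquad\frac{3+\sqrt5}8,\qquad-\frac{5-\sqrt5}8,\qquad-\frac{5+\sqrt5}8,$$

with multiplicities $2,3,1,4$ per ten vertices. The sum of the cubes per ten vertices is $(15-9\sqrt5)/32<-0.16$. Deleting ones and subtracting a positive constant both decrease the sum of cubes. Hence

$$\sum_{i>M}\bar\mu_i^3\le-\eta/500 .$$

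**A lower bound on the distance.** Let $G\in\mathcal S$, and put $\Delta=\|\boldsymbol\mu(G)-\bar{\boldsymbol\mu}\|$ and $\tau=\max\{\varepsilon,\mu_{M+1}(G)\}$. For $i>M$, let $\delta_i=\max\{0,\mu_i(G)-\bar\mu_i\}\le2\tau$. Then

$$\mu_i(G)^3\le\bar\mu_i^3+3\varepsilon^2\delta_i+5\tau\delta_i^2 .$$

The cube of a nonnegative matrix has nonnegative trace, so

$$0\le M-\eta/500+3\varepsilon^2\sqrt n\,\Delta+5\tau\Delta^2 .$$

If $\eta\ge1000M$, one of the last two terms is at least $\eta/2000$. In either case,

$$\Delta^2\ge c\,\eta/\tau. \tag{12}$$

Thus $\Delta>0$ for every graph. Taking $\tau=\varepsilon$ proves (a).

**An upper bound on the infimum.** Let $s=\lfloor c_3(\varepsilon\log(1/\varepsilon))^{-8/3}\rfloor$. Choose the constant $c_3\le1$ so that Theorem 3(a) applies to lists of length less than $s$ with $\rho=1/(2\varepsilon)$. Note that $s\le\varepsilon^{-3}\le n$.

Replace the first $M$ entries of $\bar{\boldsymbol\mu}$ by zero, sort the list, and deal it cyclically into $k=\lceil n/s\rceil$ piles. Each pile has between $s/2-1$ and $s$ entries. The pile sums differ by at most $3\varepsilon$, so each is $O(1)$.

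In each pile, replace one entry by 1, and add a constant $O(1/s)$ to the others so that they sum to $-1$. For small $\varepsilon$ they remain in $[-2\varepsilon,2\varepsilon]$. By Theorem 3(a), each pile is now the spectrum of a graph. The disjoint union of these graphs has squared distance

$$O(k)=O\big(n\varepsilon^{8/3}\log^{8/3}(1/\varepsilon)\big)$$

from $\bar{\boldsymbol\mu}$.

For a graph as in (b), inequality (12) now gives $\tau\ge c\,\varepsilon^{1/3}\log^{-8/3}(1/\varepsilon)$. For small $\varepsilon$ this exceeds $\varepsilon$, so $\tau=\mu_{M+1}(G)$. ∎

## 6. Discussion

The quantity $n\varepsilon^3$ compares the possible contribution of the bulk to $\operatorname{tr}\widehat A^3$ with that of the community eigenvalues. When it is small, nonnegativity places essentially no restriction on the shape of the bulk, and the spectral barycentre is compatible with community structure. When it is large, the two can conflict: Theorem 2 gives a sample for which minimizing the spectral distance forces a new outlier.

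Two questions remain open. The first is whether the exponent $3/8$ in Theorem 3(a) can be lowered to $1/3$. It cannot be lowered further, by the sum of cubes of the list in Lemma 3. Our loss comes from the random treatment of the fluctuations inside the runs. The second concerns simple graphs. Theorem 1 applies to samples of simple graphs, but the graph it produces is weighted, as in [16], and so are the examples in Theorem 2.

## 7. Additional proofs

### 7.1 Proof of Lemma 4

**Groups.** Put the positive numbers in one queue and the negative numbers in another. Start a running sum with the first positive number. Draw negative numbers until the sum is negative, then positive numbers until it is positive, and so on. If the queue in use runs out, the running sum and all remaining numbers have the same weak sign. The total is zero, so no number remains.

Call the first number, and every number that causes a change of queue, a *hub*. Group $\ell$ consists of the $\ell$th hub and the numbers drawn after it and before the next hub. Let $S_\ell$ be the running sum at the end of group $\ell$, and let $p$ be the number of groups. Then $S_0=S_p=0$, and $S_\ell$ is nonnegative for odd $\ell$ and nonpositive for even $\ell$.

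The group sum $h_\ell=S_\ell-S_{\ell-1}$ therefore has the weak sign of the hub. The other numbers in the group have the opposite sign, and their total modulus is at most 3.

**A matrix for each group.** For odd $\ell$, start from the $1\times1$ matrix $(h_\ell)$ on a cell $s_\ell$. Append the negative numbers of the group one at a time, by the construction of Lemma 1 with $B''=(0)$. That construction does not require $B'$ to have zero diagonal.

We obtain a nonnegative matrix on a set $\{s_\ell\}\cup\Lambda_\ell$. Its spectrum is the group, and its diagonal is $(h_\ell,0,\dots,0)$. For even $\ell$, do the same with all signs reversed. Take the direct sum of these matrices.

**Clearing the diagonal.** By continuity, conjugation by a plane rotation can replace two diagonal entries by any two numbers between them with the same sum. No other diagonal entry changes.

First rotate each pair $(s_{2j-1},s_{2j})$ so that its diagonal becomes $(-S_{2j-2},S_{2j})$. This is possible because

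$$h_{2j}\le0\le-S_{2j-2}\le h_{2j-1}.$$

If $p$ is odd, the last spine cell already has diagonal entry $-S_{p-1}$. Each pair $(s_{2j},s_{2j+1})$ now has diagonal $(S_{2j},-S_{2j})$, and we rotate it to $(0,0)$. The unpaired end cells have diagonal zero, since $S_0=S_p=0$. Call the resulting matrix $H$.

**Properties 1–3.** The rotations fix every coordinate in the sets $\Lambda_\ell$. They send the coordinate vector of $s_\ell$ to a vector $y_\ell$ supported on $\{s_j:|j-\ell|\le2\}$. This proves property 1.

Entries inside $\Lambda_\ell$ are unchanged. For $v\in\Lambda_\ell$ and a spine cell $s$, the entry $H_{vs}$ is $y_\ell(s)$ times the original entry at $(v,s_\ell)$. This proves property 3.

The contribution of group $\ell$ is supported in $V_\ell\times V_\ell$ and has Frobenius norm at most 6. The moduli of its entries therefore sum to at most $6|V_\ell|$. Since $\sum_\ell|V_\ell|\le5m$, property 2 follows.

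**Property 4.** The positive numbers have sum greater than $6b$. Deal them cyclically, in decreasing order, into $b$ piles. Each pile has at most $b$ numbers. The pile sums differ by at most 3, so each exceeds 3. Form the positive queue by concatenating the piles, and form the negative queue in the same way.

The non-hub numbers of a group are consecutive in one queue and have total modulus at most 3. They contain no whole pile, so there are at most $2b$ of them. ∎

### 7.2 Proof of Lemma 5

Put $P=16b$. List the cells in the order $s_1,\Lambda_1,s_2,\Lambda_2,\dots$, and cut the list into rows of length $P$. The number of rows is even. Each $V_\ell$ lies in an interval of length at most $8b+5\le P$, hence in at most two consecutive rows.

Take $P$ even parts and $P$ odd parts. Independently for each row, choose a uniform bijection from the row to the parts of its parity. The parts then have equal size, and each contains at most one cell of each $V_\ell$. In particular $\Omega_{II}=0$.

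For $I\ne J$, Lemma 4(2) gives

$$\mathbb E\,\Omega_{IJ}\le\frac{30m}{P(P-1)}\le1 .$$

Write $\Omega_{IJ}=\sum_gU_g$, where $U_g$ is the contribution of the cell that row $g$ sends to $I$. Since $|H_{vv'}|\le3$, we have $0\le U_g\le6$. The variable $U_g$ depends only on rows $g-1,g,g+1$. Splitting by $g\bmod4$ thus gives two sums of independent variables.

Each such sum $U$ satisfies $\mathbb Ee^{U/6}\le\exp((e-1)\mathbb EU/6)\le2$. Hence $\Pr(U>18\log m)\le2m^{-3}$. There are at most $2m^2$ sums, so with positive probability none exceeds $18\log m$. ∎

### 7.3 Proof of Lemma 6

We first prove a claim. Take at most five labels $(t_j,a_j)$ with distinct $t_j\in F$, signs $\sigma_j$, and $\delta\in\mathbb F_q$. Then there is $a\in\mathbb F_q$ for which at least $(|F|-129)/32$ elements $t\in F$, different from every $t_j$, satisfy

$$\chi\Big(\frac{\delta t+a+a_j}{t+t_j}\Big)=\sigma_j\quad\text{for all }j. \tag{13}$$

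Every nonempty sum of the functions $1/(t+t_j)$ is a nonzero rational function with at most four zeros. Outside a set of at most $5+31\cdot4=129$ values of $t$, these elements are therefore defined and linearly independent over $\mathbb F_2$. For each such $t$, nondegeneracy of the trace form shows that at least $1/32$ of all $a$ satisfy (13). Averaging over $a$ proves the claim.

Label the spine cells in order. For each one, apply the claim to its at most four immediate predecessors, with $\delta=0$ and with the signs of the corresponding entries of $H$. Take one resulting pair $(t,a)$ as its label.

For $\Lambda_\ell$, choose $\delta$ so that $\chi(\delta)$ is the common sign of $H$ on $\Lambda_\ell$. Apply the claim to the spine cells of $V_\ell$, with the signs given by Lemma 4(3). Give the cells of $\Lambda_\ell$ labels $(t,\delta t+a)$, using distinct solutions $t$ of (13). Their signs to the spine are correct by (13), and the sign between any two of them is $\chi(\delta)$. ∎

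### 7.4 Proof of Lemma 7

**Orthonormality.** On its part, $f_{v,\xi}$ is $\pm L^{-1/2}$ times the character of $\mathbb F_q^3\times\Gamma$ with parameters

$$\big(Z^*(X+\theta_v),\ Z^*Y,\ Z,\ X+\Gamma^\perp\big).$$

These parameters determine $Z$, $Y$, $X+\theta_v$ and $\theta_v+\Gamma^\perp$. They therefore determine $v$ and $\xi$. The $rq^3=L$ characters on a part are thus distinct, and they form a basis.

**The kernel.** The entry $K_{vv'}(i,j)$ vanishes unless $i$ lies in the part of $v$ and $j$ in the part of $v'$. In that case, let $(\alpha,\beta,\zeta,\kappa)$ be the sum of the coordinates of $i$ and $j$. Put

$$t=t_v+t_{v'},\qquad a=a_v+a_{v'},\qquad \omega=\alpha_i\theta_v+\alpha_j\theta_{v'},$$

where $\alpha_i,\alpha_j$ are the first coordinates of $i$ and $j$. Squaring is additive in characteristic 2, so

$$Lf_{v,\xi}(i)f_{v',\xi}(j)=\chi\Big(Y(t^2X+t+Z^*\beta)+X(Z^*\alpha+\kappa+a)+Z^*\omega+Z\zeta\Big). \tag{14}$$

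Suppose $t\ne0$. Summing over $Y$ forces $X=1/t+Z^*\beta/t^2$. For each $Z$, the sum of (14) over $X,Y$ is therefore $\pm q$. For $Z\ne0$, it equals

$$q\,\chi\big((\kappa+a)/t\big)\,\chi(c_2Z^2+c_1Z),$$

where $c_1,c_2\in\mathbb F_q$ do not depend on $Z$. By (2), the middle factor is $\sigma_{vv'}$.

The last factor is an additive character of $Z$, so its sum over $Z\ne0$ is $q-1$ or $-1$. The terms with $Z=0$ add $\pm q$, and omitting $\xi=0$ changes the total by $\pm1$. Hence

$$-2q-1\le\sigma_{vv'}LK_{vv'}(i,j)\le q^2+1 .$$

Finally, suppose $v=v'$ and $i\ne j$. Then $t=a=0$ and $\omega=\alpha\theta_v$. The sum of (14) over $X,Y$ vanishes unless $\beta=0$ and $Z^*\alpha=\kappa$, and in that case it has modulus $q^2$.

If $\alpha\ne0$, at most two values of $Z$ contribute. If $\alpha=0$, a contribution requires $\beta=\kappa=0$. Then $\zeta\ne0$, and the total is $q^2\sum_Z\chi(Z\zeta)=0$. After omitting $\xi=0$, we obtain $|LK_{vv}(i,j)|\le2q^2+1$. ∎

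## References

1. N. Alon, Explicit Ramsey graphs and orthonormal labelings, *Electron. J. Combin.* 1 (1994), R12.
2. I. Balla, Small codes, arXiv:2305.19047.
3. P. J. Cameron and J. J. Seidel, Quadratic forms over GF(2), *Indag. Math.* 35 (1973).
4. N. N. Chan and K.-H. Li, Diagonal elements and eigenvalues of a real symmetric matrix, *J. Math. Anal. Appl.* 91 (1983).
5. R. H. F. Denniston, Some maximal arcs in finite projective planes, *J. Combin. Theory* 6 (1969).
6. R. Ellard and H. Šmigoc, Connecting sufficient conditions for the symmetric nonnegative inverse eigenvalue problem, *Linear Algebra Appl.* 498 (2016); arXiv:1501.06462.
7. L. Elsner, R. Nabben and M. Neumann, Orthogonal bases that lead to symmetric nonnegative matrices, *Linear Algebra Appl.* 271 (1998).
8. D. Ferguson and F. G. Meyer, On the number of edges of the Fréchet mean and median graphs, arXiv:2105.14397.
9. D. Ferguson and F. G. Meyer, Theoretical analysis and computation of the sample Fréchet mean for sets of large graphs based on spectral information, arXiv:2201.05923.
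10. M. Fiedler, Eigenvalues of nonnegative symmetric matrices, *Linear Algebra Appl.* 9 (1974).
11. J.-M. Goethals and J. J. Seidel, Strongly regular graphs derived from combinatorial designs, *Canad. J. Math.* 22 (1970).
12. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
13. A. Horn, Doubly stochastic matrices and the diagonal of a rotation matrix, *Amer. J. Math.* 76 (1954).
14. J. Jin, Z. T. Ke and B. Sui, A new impossibility region for the 5×5 symmetric nonnegative inverse eigenvalue problem, arXiv:2608.19435.
15. C. R. Johnson and P. Paparella, Perron spectratopes and the real nonnegative inverse eigenvalue problem, *Linear Algebra Appl.* 493 (2016).
16. F. G. Meyer, The spectral barycentre of a set of graphs with community structure, arXiv:2502.00038.
17. H. Šmigoc, A note on Guo's perturbation result for symmetric nonnegative matrices, arXiv:2610.14759.
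18. G. W. Soules, Constructing symmetric nonnegative matrices, *Linear Multilinear Algebra* 13 (1983).
19. O. Spector, A characterization of trace zero symmetric nonnegative 5×5 matrices, *Linear Algebra Appl.* 434 (2011).
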